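# Price of Anarchy for Combinatorial Auctions under Arbitrary Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider auctions of $m$ items to bidders who maximize the expectation of a private concave, nondecreasing function of value minus payment, and who strictly prefer any gain to none. Types are independent, and welfare is the sum of values. In this model, simultaneous first-price auctions with a fixed tie-breaking order have price of anarchy at least $m$, already for two additive bidders. A constant guarantee is nevertheless possible. We give a prior-free, randomized sealed-bid auction, with $O(m\log m)$ numbers per bid, whose Bayes-Nash and correlated equilibria have price of anarchy at most $20$ for XOS valuations. It uses exact winner determination. With a polynomial-time auctioneer, we obtain $O(\log\log m)$ for Bayes-Nash equilibria with subadditive valuations, using two rounds, and $O(\sqrt m)$ for general monotone valuations. None of the bounds depends on the degree of risk aversion. The main device is to cancel each trade with a small probability that falls as the buyer's payment grows.

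## 1 Introduction

A combinatorial valuation can have exponential size, so practical auctions ask for much shorter bids. For risk-neutral bidders this costs little. If every item is sold by its own first-price auction, the price of anarchy is at most $e/(e-1)$ for XOS valuations [ST13] and at most $2$ for subadditive valuations [FFGL13].

Roughgarden, Syrgkanis and Tardos [RST17, Section 9.3] list risk aversion as an open direction for this theory. In the standard model, a bidder who receives a bundle $S$ and pays $p$ has utility $h(v(S)-p)$ for a concave function $h$. Kesselheim and Kodric [KK18] proved that smoothness bounds survive up to a factor of two, provided that the smoothness deviations never lose money and that utilities are normalized.

Their normalization requires a free bundle $S$ to have utility exactly $v(S)$. For one item, this only fixes a unit. For several items, it makes $0$ and every bundle value a fixed point of $h$. As soon as there are two different positive bundle values, concavity forces $h$ to be linear between $0$ and the value of all items. Thus the theorem does not cover a bidder of the standard model who prefers a sure small bundle to a gamble on a large one with higher expected value. This leaves the following question: *Is there a multi-item auction with short bids whose equilibria are approximately efficient however risk averse the bidders are?*

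### 1.1 Our Contribution

We allow every concave nondecreasing $h$ with $h(0)=0<h(x)$ for $x>0$. Both $v$ and $h$ are private, types are independent across bidders, and welfare is the sum of values. Our auctions use no knowledge of the prior and pay no subsidies. We make no assumption against overbidding.

**Main Result 1.** *There is a randomized sealed-bid auction, with $O(m\log m)$ numbers per bid, whose price of anarchy for risk-averse XOS bidders is at most $20$. The bound holds for Bayes-Nash and for correlated equilibria.*

The obstacle is a bidder who is content with a small gain and mainly wants to maximize the probability of getting it. We reward her in probability: a trade is slightly more likely to be carried out if its payment is higher. This reward is only of order $1/\log m$ per doubling of the payment, so bidding for a large bundle must be almost free of risk. We therefore let her keep her previous bids as fallbacks. A random truncation of the list of bids lets her add one more, even if the list is full.

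These ideas give an extension theorem for a variant of smoothness. It also yields a polynomial-time sealed-bid auction with price of anarchy $O(\sqrt m)$ for arbitrary monotone valuations.

The auction of Main Result 1 solves a winner determination problem exactly, and we do not claim that it runs in polynomial time. Our second auction does, and it covers a larger class of valuations.

**Main Result 2.** *There is a randomized two-round auction, with polynomial-size bids and a polynomial-time auctioneer, whose Bayes-Nash price of anarchy for risk-averse subadditive bidders is $O(\log\log m)$. For XOS bidders, the second round can be omitted.*

A change of auction format is needed, because the usual one fails.

**Main Result 3.** *Simultaneous first-price auctions, with ties broken by bidder index, have Bayes-Nash price of anarchy at least $m$. This holds for two additive bidders with strictly increasing concave utility functions.*

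We have not optimized constants. It remains open whether a constant is possible for subadditive valuations, or in polynomial time for XOS valuations.

### 1.2 Related Work

The closest work is [KK18], which measures welfare by normalized utilities plus payments. Main Result 3 lies outside its normalization and does not contradict it. Zhuang, Wang and Wang [ZWW23] study the price of anarchy of the single-item first-price auction under risk aversion. Fu, Hartline and Hoy [FHH13] study single-item revenue for the capped utilities $\min\{x,C\}$, which are also our guiding example. Narayan, Rayaprolu and Vetta [NRV21] bound the profit that one bidder can guarantee against a budgeted adversary.

In a universally truthful mechanism, truthful play is optimal under every risk attitude. The best prior-free ratios with polynomial communication that we know of are $O(\log\log m)$ for XOS valuations [RS26] and $O((\log\log m)^3)$ for subadditive valuations [AKS21]. Those mechanisms have stronger incentive properties than ours, but they query the bidders one after another. With short sealed bids, strategies that depend only on a bidder's own valuation must lose a polynomial factor for XOS valuations [DNO14]. Dughmi and Peres [DP12] make truthful-in-expectation mechanisms robust to risk aversion by changing the payments.

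Smoothness is due to Roughgarden [R09], and its version for mechanisms to Syrgkanis and Tardos [ST13]. We charge thresholds to revenue as in [LB10, HHT14]. Mixing with a grand-bundle auction is a standard device [DNS06], and rewarding subjects in probability is familiar from experimental economics [RM79]. Section 6 takes from [FFGL13] the idea of bidding a sample of the prices after removing an overpriced set. It combines this with an inequality of Talagrand [T95], whose use for subadditive functions goes back to Schechtman [S03].

## 2 Preliminaries

### 2.1 Setting

There are $n\ge2$ bidders and a set $M$ of $m$ items. Bidder $i$ has a type $\theta_i=(v_i,h_i)$. The valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone with $v_i(\emptyset)=0$. If she receives $S$ and pays $p\ge0$, her *surplus* is $v_i(S)-p$ and her utility is $h_i(v_i(S)-p)$. The welfare of an allocation is $\sum_i v_i(S_i)$. Its maximum is $\mathrm{OPT}(\mathbf v)$, attained by $(S_1^*,\dots,S_n^*)$.

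For a vector $a\in\mathbb R^M_{\ge0}$ we write $a(S)=\sum_{j\in S}a_j$. A valuation is *XOS* if every $S$ has a *supporting vector* $a$: it vanishes outside $S$, and it satisfies $a(S)=v(S)$ and $a(T)\le v(T)$ for all $T$. A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Submodular valuations are XOS, and XOS valuations are subadditive.

### 2.2 Solution Concepts

In a *Bayes-Nash equilibrium*, types are drawn independently and each bidder chooses a privately randomized action based on her type. In a *correlated equilibrium*, types are fixed and actions may be correlated. In both cases, no bidder can raise her expected utility by a deviation that depends on her type and her prescribed action. The word *equilibrium* covers both notions. Under either one, the actions of the other bidders are independent of $\theta_i$.

We assume $\mathbb E[\mathrm{OPT}]<\infty$. The price of anarchy is the supremum, over type distributions and equilibria, of $\mathbb E[\mathrm{OPT}]$ divided by the expected equilibrium welfare.

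## 3 Modeling Risk Aversion

Each $h_i:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $h_i(0)=0$ and $h_i(x)>0$ for $x>0$. There is no bound on its curvature or on its slope for losses.

**Lemma 1.** *Let $h$ be such a function.*

*(a) For every $\tau>0$ there are $\alpha,s\ge0$, not both zero, with $h(\tau)=\alpha+s\tau$ and $h(x)\le\alpha+sx$ for all $x$.*

*(b) If $G\ge0$ and $U$ are random variables with $\mathbb E[G\,h(U)]\ge0$, then $\mathbb E[GU]\ge0$.*

*Proof.* For (a), take a supporting line at $\tau$. Monotonicity gives $s\ge0$, $h(0)=0$ gives $\alpha\ge0$, and $h(\tau)>0$ excludes $\alpha=s=0$. For (b), a supporting line at $0$ gives $h(x)\le s_0x$ with $s_0\ge h(1)>0$. ∎

Part (a) reduces the analysis to two extreme bidders. The term $sx$ is a risk-neutral bidder. The term $\alpha$ is a bidder who cares only whether a trade takes place. Bidders of the second kind explain why we randomize.

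**Observation 2.** *Consider a deterministic mechanism in which bidders who receive nothing pay nothing. Either it never serves two bidders at once, and so can lose a factor $\min\{n,m\}$, or its price of anarchy is unbounded for additive bidders with $h_i(x)=\min\{x,1\}$.*

*Proof.* In the first case, let $\min\{n,m\}$ bidders want distinct items at value $1$.

Otherwise, fix an action profile that serves at least two bidders. Give each served bidder $i$ value $p_i+1$ for one item of her bundle. Give one of them, in addition, value $K$ for an item that another bidder receives. All other values are zero. Every bidder has her highest possible utility, so the profile is an equilibrium. Its welfare does not depend on $K$. ∎

## 4 Smoothness with Lotteries and Fallbacks

### 4.1 Lottery Auctions

Throughout, let
$$\varepsilon=\tfrac1{30},\qquad D=1+\ln(m/\varepsilon),\qquad \delta=\varepsilon^2/D .$$
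For $R\ge0$, set $\ell(0,R)=D$ and
$$\ell(p,R)=\min\{D,\max\{0,\ln(R/p)\}\}\quad\text{for }p>0,$$
where $\ln0=-\infty$. Finally, let
$$g(p,R)=1-\frac{\varepsilon}{D}\,\ell(p,R).$$
This function is nondecreasing in $p$ and takes values in $[1-\varepsilon,1]$.

A *lottery auction* consists of several *components*. Each bidder submits a separate action for each component. One component is then drawn with fixed positive probabilities and is run.

- Component $0$ is a first-price auction for the whole set $M$. Let $R_i$ be the highest bid submitted to it by a bidder other than $i$.
- Every other component produces tentative bundles $S_i$ and payments $p_i$, and has an action that guarantees payment zero. Bidder $i$'s trade is carried out with probability $g(p_i,R_i)$. Otherwise she receives nothing and pays nothing, and $S_i$ stays unsold.

A bidder's action in one component does not affect her utility in another. Hence the equilibrium conditions hold in each component separately.

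Fix an equilibrium. Let $w_{ic}=w_{ic}(\theta_i)$ be the expected value that $i$ receives after cancellation, given $\theta_i$ and given that component $c$ is drawn. Let $W_c=\sum_i\mathbb E[w_{ic}]$.

**Lemma 3.** *The following hold for every bidder $i$ and type $\theta_i$.*

*(a) Her expected tentative payment in component $c\ge1$ is at most $w_{ic}/(1-\varepsilon)$. Moreover, $\mathbb E[R_i]\le W_0$.*

*(b) If $0<\tau\le v_i(M)/2$, then $\tau\Pr[R_i<\tau]\le w_{i0}$.*

*Furthermore, (c) $\mathbb E[\max_i v_i(M)]\le4W_0$.*

*Proof.* (a) Her expected utility in each component is nonnegative. By Lemma 1(b), her expected actual payment is at most $w_{ic}$. The first claim follows from $g\ge1-\varepsilon$. The second follows because $R_i$ is at most the revenue of component $0$.

(b) Write $v=v_i(M)$. Condition on $\theta_i$ and on her bid $z$, and let $x$ be her conditional winning probability. Let $x'$ be the conditional probability of $R_i<\tau$. If $z\ge\tau$, then $x\ge x'$. If $z<\tau$, the deviation to $\tau$ and concavity give
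$$x\,h_i(v-z)\ge x'h_i(v-\tau)\ge x'h_i(v)/2\ge x'h_i(v-z)/2 .$$
In both cases $xv\ge x'\tau$. Now average over $z$.

(c) Fix a type profile, let $i$ maximize $v_i(M)$, and put $\tau=v_i(M)/2$. By (a), (b) and Markov's inequality,
$$\tau=\tau\Pr[R_i<\tau]+\tau\Pr[R_i\ge\tau]\le w_{i0}+W_0 .$$
Take the expectation over type profiles. ∎

**Definition 4 (Reliable Deviation).** Fix $i$, $\theta_i$ and $0<\tau\le v_i(M)/2$. A deviation in a component $c\ge1$ is *$\tau$-reliable* if it can be coupled with equilibrium play, keeping the other bidders' actions, so that there are disjoint events $\mathrm{Win}$ and $\mathrm{Miss}$ with these properties:

1. On $\mathrm{Win}$, the deviation yields a tentative payment and a tentative surplus of at least $\tau$ each.
2. On $\mathrm{Miss}$, it yields a nonnegative tentative surplus, and $\Pr[\mathrm{Miss}]\le\delta$.
3. Outside these events, her tentative bundle and payment are unchanged.

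**Lemma 5.** *In equilibrium, every $\tau$-reliable deviation in component $c$ satisfies*
$$\tau\,(\Pr[\mathrm{Win}]-\varepsilon)\le\frac{w_{ic}}{1-\varepsilon}+w_{i0}+\frac{\varepsilon}{m}W_0 .$$

*Proof.* All probabilities are conditional on $\theta_i$. Let $V$ and $P$ be her tentative value and payment in equilibrium. Put $G=g(P,R_i)$ and $\Gamma=g(\tau,R_i)$, so that $\mathbb E[GV]=w_{ic}$. Let $C=\mathrm{Win}\cup\mathrm{Miss}$, and take $\alpha,s$ from Lemma 1(a). As the deviation is not profitable,
$$
\begin{aligned}
0&\ge\mathbb E\big[\mathbf 1_{\mathrm{Win}}\Gamma\,h_i(\tau)-\mathbf 1_C\,G\,h_i(V-P)\big]\\
&\ge\alpha\,\mathbb E\big[\mathbf 1_{\mathrm{Win}}\Gamma-\mathbf 1_CG\big]+s\,\mathbb E\big[\mathbf 1_{\mathrm{Win}}\Gamma\tau-\mathbf 1_CGV\big].
\end{aligned}
$$
So one of the last two expectations is nonpositive. Let $I$ be the event $\varepsilon R_i/m\le\tau\le R_i$. We show that in either case
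$$\tau\Pr[\mathrm{Win}\cap I]\le\varepsilon\tau+\frac{w_{ic}}{1-\varepsilon}.\tag{1}$$

If the second expectation is nonpositive, then $(1-\varepsilon)\tau\Pr[\mathrm{Win}]\le w_{ic}$, and (1) follows.

If the first is nonpositive, then $\mathbb E[\mathbf 1_{\mathrm{Win}}(\Gamma-G)]\le\delta$. Equivalently,
$$\mathbb E\big[\mathbf 1_{\mathrm{Win}}\big(\ell(P,R_i)-\ell(\tau,R_i)\big)\big]\le\varepsilon.\tag{2}$$
We claim that $\ell(P,R_i)-\ell(\tau,R_i)\ge\mathbf 1_I-P/\tau$. On $I$ we have $\ell(\tau,R_i)=\ln(R_i/\tau)\le D-1$, so the difference is at least $\min\{1,\ln(\tau/P)\}\ge1-P/\tau$. Outside $I$, it is nonnegative if $P\le\tau$, and at least $-\ln(P/\tau)\ge-P/\tau$ otherwise. Thus (2) gives $\Pr[\mathrm{Win}\cap I]\le\varepsilon+\mathbb E[P]/\tau$, and Lemma 3(a) gives (1).

Finally, Lemma 3 and Markov's inequality show that
$$\tau\Pr[\text{not }I]\le\tau\Pr[R_i<\tau]+\tau\Pr[R_i>m\tau/\varepsilon]\le w_{i0}+\frac\varepsilon mW_0 .$$
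Adding this to (1) proves the lemma. ∎

### 4.2 Fallback Smoothness

In an *offer rule*, each bidder submits a finite set $A_i$ of offers. The rule deterministically maps $A=(A_1,\dots,A_n)$ to disjoint bundles and payments $p_i(A)$. A bidder without offers pays nothing.

**Definition 6 (Fallback-Smooth Rule).** A *plan* for a valuation profile $\mathbf v$ assigns to each bidder a target $\tau_i\in[0,v_i(M)/2]$ and a threshold function $t_i(A_{-i})\ge0$. At most $m$ targets are positive. Each bidder with a positive target is also assigned an offer $o_i$. For every $A$, adding $o_i$ to $A_i$ must have one of two effects:

- *She wins:* her payment and her surplus are both at least $\tau_i$.
- *She falls back:* her bundle and payment are unchanged, and $\tau_i\le t_i(A_{-i})+p_i(A)$.

The rule is *$\mu$-fallback-smooth for a benchmark $\Phi$* if every $\mathbf v$ has a distribution over finitely many plans such that
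$$\mathbb E\sum_i\tau_i\ge\Phi(\mathbf v)\qquad\text{and}\qquad\mathbb E\sum_it_i(A_{-i})\le\mu\sum_ip_i(A)\quad\text{for all }A.$$

Simply capping the number of offers would not suffice. To add an offer, a bidder might have to delete another. This could expose a third offer that loses money, which can be arbitrarily costly to her.

We use the *truncated version* of the rule instead. Each bidder submits an ordered list of at most $L=\lceil1/\delta\rceil=O(\log m)$ offers. The auctioneer draws independent uniform cutoffs $k_i\in\{0,\dots,L\}$ and runs the rule on the first $k_i$ offers of each list, or on the whole list if it is shorter.

**Theorem 7.** *Suppose component $c$ of a lottery auction is the truncated version of a rule that is $\mu$-fallback-smooth for $\Phi$. Then every equilibrium satisfies*
$$(1-3\varepsilon)\,\mathbb E[\Phi(\mathbf v)]\le(\mu+2)W_c+W_0 .$$

*Proof.* Fix a type profile, a plan for it, and a bidder $i$ with $\tau_i>0$. Let her deviate by putting $o_i$ at the front of her list and keeping the first $L$ entries.

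Couple the equilibrium cutoff $k_i$ with the cutoff $(k_i+1)\bmod(L+1)$ for the deviation. Let $\mathrm{Miss}$ be the event $k_i=L$. It has probability at most $\delta$, and on it the deviation pays nothing. Outside $\mathrm{Miss}$, her active offers are exactly the old ones together with $o_i$. Let $\mathrm{Win}$ be the event that $k_i<L$ and she wins. The deviation is then $\tau_i$-reliable.

Outside both events she falls back. By Lemma 3(a),
$$\tau_i(1-\delta-\Pr[\mathrm{Win}])\le\mathbb E_A[t_i(A_{-i})]+\frac{w_{ic}}{1-\varepsilon}.$$
Here $A$ may be drawn from the unconditional equilibrium distribution of active offers, because $A_{-i}$ is independent of $\theta_i$. Adding Lemma 5 and using $\delta\le\varepsilon$ gives
$$(1-2\varepsilon)\tau_i\le\mathbb E_A[t_i(A_{-i})]+\frac{2w_{ic}}{1-\varepsilon}+w_{i0}+\frac\varepsilon mW_0 .$$

Sum over the at most $m$ bidders with positive targets, and average over plans and type profiles. The thresholds contribute at most $\mu\,\mathbb E\sum_ip_i(A)\le\mu W_c/(1-\varepsilon)$. Therefore
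$$(1-2\varepsilon)\,\mathbb E[\Phi]\le\frac{\mu+2}{1-\varepsilon}W_c+(1+\varepsilon)W_0 .$$
Multiply by $1-\varepsilon$. ∎

## 5 Constant Price of Anarchy for XOS Valuations (Main Result 1)

In the *net-bid rule*, an offer is a vector $a\in\mathbb R_{\ge0}^M$ of item bids. A *selection* gives each bidder a pair $(a_i,S_i)$, where either $a_i\in A_i$ or $(a_i,S_i)=(0,\emptyset)$, and where the sets $S_i$ are disjoint. The rule chooses a selection that maximizes winning bids minus losing bids. That is, it maximizes the score $\sum_i\sigma_i$, where
$$\sigma_i=\tfrac12\big(a_i(S_i)-a_i(M\setminus S_i)\big)=a_i(S_i)-\tfrac12a_i(M).$$
Ties are broken by a fixed lexicographic order on selections. Bidder $i$ receives $S_i$ and pays $a_i(S_i)$.

**Theorem 8.** *Consider the lottery auction that runs component $0$ with probability $2/9$ and the truncated net-bid rule with probability $7/9$. For XOS valuations, every Bayes-Nash equilibrium and every correlated equilibrium has expected welfare at least $\mathbb E[\mathrm{OPT}]/20$.*

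The theorem follows from the next lemma. Indeed, Theorem 7 then bounds the welfare by
$$\tfrac29\left(\tfrac72W_1+W_0\right)\ge\tfrac29\cdot\tfrac9{10}\cdot\tfrac14\,\mathbb E[\mathrm{OPT}]=\tfrac1{20}\,\mathbb E[\mathrm{OPT}].$$

**Lemma 9.** *For XOS valuations, the net-bid rule is $\frac32$-fallback-smooth for $\mathrm{OPT}/4$.*

*Proof.* In a chosen selection, $\sigma_i\ge0$, since otherwise giving $(0,\emptyset)$ to $i$ would be better. Also $\sigma_i\le p_i/2$ by definition.

Let $F(A)$ be the maximum score. Let $F_{-i}(T)$ be the maximum score when $i$ gets $(0,\emptyset)$ and only items of $T$ may be allocated. Let $o_i$ be half of a supporting vector of $S_i^*$, and set
$$\tau_i=\tfrac12o_i(M)=\tfrac14v_i(S_i^*),\qquad t_i(A_{-i})=F_{-i}(M)-F_{-i}(M\setminus S_i^*).$$
The targets sum to $\mathrm{OPT}/4$, and at most $m$ of them are positive.

Add $o_i$ to $A_i$. Suppose first that the new selection gives her $(o_i,S)$. Her score is nonnegative, so she pays $o_i(S)\ge\tau_i$. Since $v_i(S)\ge2o_i(S)$, her surplus is also at least $\tau_i$. She wins.

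Otherwise, the new selection was already available under $A$. As the tie-breaking order is fixed, it equals the old selection. Giving her $(o_i,S_i^*)$ is no improvement, so
$$\tau_i+F_{-i}(M\setminus S_i^*)\le F(A)\le\sigma_i+F_{-i}(M).$$
Hence $\tau_i\le t_i(A_{-i})+p_i(A)$, and she falls back.

To bound the thresholds, let $(a_k,S_k)_k$ be the selection chosen under $A$. Removing bidder $i$ and the items of $S_i^*$ from it shows that
$$F_{-i}(M\setminus S_i^*)\ge F(A)-\sigma_i-\sum_ka_k(S_k\cap S_i^*).$$
Also $F_{-i}(M)\le F(A)$. Since the sets $S_i^*$ are disjoint,
$$\sum_it_i(A_{-i})\le\sum_i\sigma_i+\sum_ka_k(S_k)\le\tfrac32\sum_ip_i(A).\qquad∎$$

Theorem 8 does not depend on a scarcity of equilibria. Suppose there are finitely many types, and bids are restricted to multiples of some $\gamma>0$ up to a cap above all values. The game is then finite, so equilibria exist. The only nonzero bids that our deviations introduce are $o_i$ and $\tau_i$. Rounding these down to the grid gives welfare at least $\mathbb E[\mathrm{OPT}]/20-O(m\gamma)$.

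Theorem 7 also applies in the presence of complements. In the rule $\mathrm{Greedy}(k)$, an offer is a pair $(S,b)$ with $|S|\le k$ and $b>0$. Offers are scanned by decreasing price $b$, with ties broken in a fixed order. An offer is accepted if its bidder is not yet served and all its items are free. The bidder then receives $S$ and pays $b$.

**Lemma 10.** *For each $\mathbf v$, let $B_{ir}$, for $i\le n$ and $r\le q$, be pairwise disjoint sets of at most $k$ items. Then $\mathrm{Greedy}(k)$ is $(1+k/q)$-fallback-smooth for $\frac1{2q}\sum_{i,r}v_i(B_{ir})$.*

*Proof.* Choose $r$ uniformly. Put $\tau_i=v_i(B_{ir})/2$ and $o_i=(B_{ir},\tau_i)$. Let $t_i$ be the highest price of an offer that meets $B_{ir}$ and is accepted in the run on $A_{-i}$, or $0$ if there is none. The runs on $A$ and on $A_{-i}$ accept the same offers among those of price above $p_i(A)$.

If $o_i$ is accepted after being added, she wins. Otherwise the run is unchanged. In that case either $p_i(A)\ge\tau_i$, or $o_i$ is blocked by another bidder's offer of price at least $\tau_i>p_i(A)$, so that $t_i\ge\tau_i$. Thus she falls back.

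Label each item with the price of the offer that takes it under $A$, or with $0$ if it is unsold. The labels sum to at most $k\sum_ip_i(A)$. If $t_i>p_i(A)$, the offer defining $t_i$ is also accepted under $A$. Hence $t_i$ is at most $p_i(A)$ plus the total label of $B_{ir}$. Sum over $i$ and average over $r$. ∎

**Corollary 11.** *The lottery auction that chooses uniformly between component $0$ and truncated $\mathrm{Greedy}(\lfloor\sqrt m\rfloor)$ has price of anarchy $O(\sqrt m)$ for all monotone valuations, for both equilibrium notions.*

*Proof.* Apply Lemma 10 with $q=1$ to the optimal bundles of size at most $\sqrt m$. By Theorem 7, their expected total value is $O(\sqrt m)(W_0+W_1)$. There are fewer than $\sqrt m$ larger optimal bundles. By Lemma 3(c), they contribute at most $4\sqrt m\,W_0$. ∎

For comparison, Roughgarden [R14] shows that the exponent $1/2$ cannot be improved for approximate equilibria of auctions with polynomial-length bids, even with risk-neutral bidders.

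## 6 A Polynomial-Time Auction for Subadditive Valuations (Main Result 2)

A deviation needs no fallback if it succeeds with probability $1-\delta$. In a first-price auction, a single rare opponent can prevent this. If each item is shared among its $d$ highest bidders, it takes $d$ opponents, and in a Bayes-Nash equilibrium they act independently. Let
$$d=\lceil3\log_2(6/\delta)\rceil=O(\log\log m).$$

The *sharing component* works as follows.

1. Each bidder $i$ submits a bid $y_{ij}\ge0$ for each item $j$. The bidders are ranked on each item, with ties broken by index.
2. For each item $j$, an independent uniform rank $x_j\in\{1,\dots,d\}$ is drawn. The bidder of that rank, if there is one, tentatively gets the item at her bid.
3. Each bidder learns her tentative bundle and may raise her tentative payment.

Step 3 is the second round. A bidder may want to use it because the cancellation probability is computed from the raised payment.

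**Theorem 12.** *Consider the lottery auction that chooses uniformly among component $0$, truncated $\mathrm{Greedy}(d)$ and the sharing component. For subadditive valuations, every Bayes-Nash equilibrium has expected welfare at least $\mathbb E[\mathrm{OPT}]/(700d)$. For XOS valuations, the same holds without Step 3.*

We use Talagrand's inequality on control by two points [T95, Theorem 3.1.1]. Let $\mathcal A$ be an event of positive probability in a finite product probability space, and let
$$f_{\mathcal A}(x)=\min_{x',x''\in\mathcal A}\big|\{k:x_k\notin\{x'_k,x''_k\}\}\big| .$$
Then
$$\mathbb E\big[2^{f_{\mathcal A}(x)}\big]\le\Pr[\mathcal A]^{-2}.\tag{3}$$

**Lemma 13.** *Fix a bidder $i$ with subadditive valuation $v$, whose opponents' bid vectors are independent of one another. Let $S\subseteq M$, and put $u=v(S)$ and $\pi=\sum_{j\in S}\mathbb E[\max_{k\ne i}y_{kj}]$. Suppose that all subsets of $S$ with at most $d$ items have value at most $\beta$, and that*
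$$u>36\pi\qquad\text{and}\qquad u>24d\beta .$$
*Then she has an action in the sharing component whose tentative surplus is never negative, and whose tentative payment and surplus are both at least $u/(48d)$ with probability at least $1-\delta$.*

*Proof.* For a vector $b$, let $T(b)$ be the random set of items $j\in S$ on which fewer than $d$ opponents bid strictly more than $b_j$.

**Claim 1.** *There is a fixed $b$ with $b(S)\le3\pi$ and $\Pr[v(T(b))<u/3]\le\delta/2$.*

First let $b$ be the coordinatewise maximum of an independent copy of the opponents' bids. To generate both, draw two independent bid vectors for each opponent $k$. A uniform bit $\xi_k$ decides which is the real one and which is the copy. Condition on all these pairs, so that $T(b)=T_\xi$ depends only on the bits. Let $\mathcal A=\{\xi:v(T_\xi)<u/3\}$, and suppose it is nonempty.

For each item, order the $2(n-1)$ bids on it, breaking ties independently of $\xi$. If $j\in S\setminus T_\xi$, then at least $d$ real bids on $j$ exceed all copied bids. So the $d$ highest bids on $j$ are all real. They belong to $d$ distinct opponents and determine those opponents' bits.

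By subadditivity, for any $\xi,\xi',\xi''\in\mathcal A$ some item of $S$ is missing from all of $T_\xi,T_{\xi'},T_{\xi''}$. Hence the three bit vectors agree in at least $d$ coordinates. It follows that the bitwise complement of every $\xi\in\mathcal A$ has $f_{\mathcal A}\ge d$. Now (3) gives $2^d\Pr[\mathcal A]\le\Pr[\mathcal A]^{-2}$, and so
$$\Pr[\mathcal A]\le2^{-d/3}\le\delta/6 .$$

Remove the conditioning. The vector $b$ is independent of the real bids, and $\mathbb E[b(S)]=\pi$. By Markov's inequality, it violates each of the two requirements with probability at most $1/3$. This proves Claim 1.

We now turn $b$ into a bid that cannot lose money. Since $b(S)<u/12$, we can choose $b^+_j>b_j$ for $j\in S$ with $b^+(S)\le u/12$. Let $Q\subseteq S$ be inclusion-maximal with $v(Q)\le2b^+(Q)$. Then $v(Q)\le u/6$. By maximality and subadditivity,
$$2b^+(Y)\le v(Y)\qquad\text{for all }Y\subseteq S\setminus Q.\tag{4}$$
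Let the bidder bid $b^+$ on $S\setminus Q$ and zero elsewhere. By (4), she owes at most half the value of her bundle. In Step 3 she raises her payment to exactly half that value.

Put $T'=T(b)\setminus Q$. With probability at least $1-\delta/2$ we have $v(T')\ge u/6$. Condition on opponents' bids for which this holds. On each $j\in T'$ she has some rank $\rho_j\le d$, and her bundle contains
$$X(x)=\{j\in T':x_j=\rho_j\}.$$

**Claim 2.** *The event $\mathcal B=\{x:v(X(x))<u/(24d)\}$ has probability at most $\delta/2$.*

The residues of $x_j-\rho_j$ modulo $d$ split $T'$ into $d$ identically distributed sets, one of which is $X(x)$. Thus $\mathbb E[v(X(x))]\ge u/(6d)$.

Suppose $\Pr[\mathcal B]>\delta/2$. By (3) and Jensen's inequality, $\mathbb E[f_{\mathcal B}]\le2\log_2(2/\delta)\le d$. Every $X(x)$ is covered by two sets $X(x')$ and $X(x'')$ with $x',x''\in\mathcal B$, together with at most $f_{\mathcal B}(x)$ further items of $S$. Splitting these items into groups of at most $d$ gives
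$$v(X(x))\le\frac u{12d}+\Big(\frac{f_{\mathcal B}(x)}d+1\Big)\beta .$$
Taking expectations yields $u/(6d)\le u/(12d)+2\beta$, which contradicts $u>24d\beta$. This proves Claim 2.

With probability at least $1-\delta$, her bundle therefore has value at least $u/(24d)$. Half of its value is payment and half is surplus. ∎

*Proof of Theorem 12.* Number the greedy and sharing components $1$ and $2$. Fix a type profile. From $S_i^*$, repeatedly remove a most valuable subset of at most $d$ of the remaining items. Do this $d$ times, obtaining $B_{i1},\dots,B_{id}$ and a remainder $S_i'$. Put
$$\beta_i=\frac1d\sum_{r=1}^dv_i(B_{ir}),\qquad u_i=v_i(S'_i),\qquad\pi_i=\sum_{j\in S'_i}\mathbb E\Big[\max_{k\ne i}y_{kj}\Big],$$
where the expectation is over the unconditional equilibrium bids. Then $v_i(S_i^*)\le u_i+d\beta_i$. Moreover, every set of at most $d$ items of $S_i'$ has value at most $\beta_i$.

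Let $\tau_i=u_i/(48d)$ if $u_i>\max\{36\pi_i,24d\beta_i\}$, and $\tau_i=0$ otherwise. In either case,
$$v_i(S_i^*)\le25d\beta_i+36\pi_i+48d\tau_i.\tag{5}$$
We bound the three terms in turn.

- Lemma 10 with $k=q=d$ and Theorem 7 give $(1-3\varepsilon)\,\mathbb E\sum_i\beta_i\le8W_1+2W_0$.
- Each item tentatively goes to its highest bidder with probability $1/d$. Since the sets $S_i'$ are disjoint, Lemma 3(a) gives $(1-\varepsilon)\sum_i\pi_i\le dW_2$.
- If $\tau_i>0$, Lemma 13 provides a $\tau_i$-reliable deviation in which $\mathrm{Miss}$ is the complement of $\mathrm{Win}$. Summing Lemma 5 over these at most $m$ bidders gives $(1-3\varepsilon)\,\mathbb E\sum_i\tau_i\le W_2+W_0$.

Inserting these bounds in (5), we get
$$\tfrac9{10}\,\mathbb E[\mathrm{OPT}]\le d\,(98W_0+200W_1+84W_2)\le600d\cdot\frac{W_0+W_1+W_2}3 .$$
This proves the first statement.

For XOS valuations, carry out the decomposition and Lemma 13 with a supporting vector $a$ of $S_i^*$ in place of $v_i$. The bound on the $\beta_i$ remains valid because $a\le v_i$. By (4), $b_j^+\le a_j/2$ on $S\setminus Q$. Let the bidder bid $a_j/2$ on these items instead. Her ranks can only improve, so Claim 2 still applies. Her payment is now at least $a(X(x))/2$ without any raise, and her surplus is always at least her payment. Thus Step 3 is not needed. ∎

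## 7 Linear Price of Anarchy for Simultaneous First-Price Auctions (Main Result 3)

In simultaneous first-price auctions, each item goes to its highest bidder at her bid. We break ties in favor of bidder $1$.

**Theorem 14.** *For every $m\ge2$, simultaneous first-price auctions have Bayes-Nash price of anarchy at least $m$, even for two additive bidders with strictly increasing concave functions $h_i$.*

The idea is to give one bidder a very high value for every item, while her opponent always leaves one random item uncontested. By bidding zero she gets that item for sure. Any positive bid can lower her surplus in the rare case that she wins nothing else, and she is sufficiently risk averse to avoid this.

*Proof.* For $\kappa>0$ and $y\ge0$, let
$$h_{\kappa,y}(x)=\min\{x,\ \kappa+e^{-y}(x-\kappa)\}.$$
This function is concave and strictly increasing, and it vanishes at $0$. Fix $K>0$. The types and bids are as follows, with all random draws independent.

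- **Bidder 2** draws a level $y$ from the exponential distribution with mean $1$, and a uniform item $J$. Put $c=1$. She values $J$ at $0$ and every other item at $2y+c$. Her utility function is $h_{\kappa,y}$ with $\kappa=(m-1)(y+c)$. She bids $0$ on $J$ and $y$ on every other item.
- **Bidder 1** is *small* with probability $1/2$. She then draws her own exponential level $y$. Put $c=(y+1)/(m-1)$. She values every item at $2y+c$, has utility function $h_{\kappa,y}$ with $\kappa=m(y+c)$, and bids $y$ on every item.
- **Bidder 1** is otherwise *large*. She values every item at $K$ and bids $0$ on every item. Her utility function is $h_{\kappa,y}$ with $\kappa=K$ and $y=mK$. Again put $c=(y+1)/(m-1)$.

**Claim.** *These bids form a Bayes-Nash equilibrium.*

Fix a type, with its parameters $y,c,\kappa$. Let $Z$ be the opponent's level, taken to be $0$ if the opponent is large. Let $U$ be the surplus under the prescribed bid, and put
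$$s=\min\{1,e^{Z-y}\}\in[e^{-y},1].$$
Almost surely, $s$ is the slope of a supporting line of $h_{\kappa,y}$ at $U$. Indeed, the large type has $U=\kappa$. The other types have $U=\kappa$ if $Z<y$, while $U<\kappa$ and $s=1$ if $Z>y$.

The surplus $U'$ of any deviation therefore satisfies
$$h_{\kappa,y}(U')\le h_{\kappa,y}(U)+s\,(U'-U).$$
It suffices to show that the prescribed bid maximizes $\mathbb E[sU']$. As values are additive, this can be checked item by item. Define
$$\Psi(b)=e^y\int_0^b\min\{1,e^{z-y}\}\,e^{-z}\,dz .$$
Then $\Psi(b)\le b$, with equality for $b\le y$, and $\Psi(\infty)=y+1$. For a bid $b$ on a given item,
$$\mathbb E[s\cdot\mathbf 1_{\text{she wins the item}}]=
\begin{cases}
\frac12e^{-y}\,(c+\Psi(b))&\text{for bidder 2 and }b>0,\\[2pt]
\frac{m-1}m\,e^{-y}\,(c+\Psi(b))&\text{for bidder 1 and }b\ge0 .
\end{cases}$$
In the first line, the term $c$ comes from the large opponent. In the second, it comes from the event that the item is $J$. Bidder 2 never wins with a bid of $0$, so this bid is optimal on $J$ and earns nothing elsewhere.

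Bids above the value cannot help. For an item of value $2y+c$ and a bid $b\le2y+c$,
$$(2y+c-b)(c+\Psi(b))\le(2y+c-b)(c+b)\le(y+c)^2,$$
with equality at $b=y$. For the large type we have $c\ge K$, so for $b\le K$,
$$(K-b)(c+\Psi(b))\le(K-b)(c+b)\le Kc,$$
with equality at $b=0$. This proves the claim.

In this equilibrium, the large type almost surely receives exactly one item. Every other type values each item at most $3y+1$, which has mean $4$. The expected welfare is thus at most $K/2+8m$, whereas $\mathbb E[\mathrm{OPT}]\ge mK/2$. The ratio of these bounds tends to $m$ as $K\to\infty$. ∎

Nobody overbids in this example, and the usual smoothness deviations never lose money. So the sufficient condition of [KK18] does not extend to unnormalized utilities, even for additive valuations.
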